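\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\HK}{\mathcal H_{\mathsf K}}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Pa}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\z}{\mathbf z}

\title{Minimax Rates and Minimal Unlabeled Sample Sizes in\\ Covariate Shift Adaptation for the Misspecified Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax excess risk of kernel regression under covariate shift when the regression function satisfies a low-smoothness source condition in the target domain and the Radon--Nikodym derivative is unknown. Suppose that the source density on $[0,1]^d$ is bounded above and below, and that the derivative is bounded and has regularity $b$. With $n$ labeled source points and $M$ unlabeled target points, the risk for Sobolev kernels is, up to constant factors,
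\[
n^{-\varrho}+\min\{n^{-b/d},\,(nM)^{-1/\kappa}\},
\]
where $n^{-\varrho}$ is the oracle rate and $\kappa$ is explicit. Hence the least $M$ that preserves the oracle rate jumps from zero to a power of $n$ at $b=d\varrho$, and unlabeled source points are not needed. The optimal method does not estimate the derivative. It keeps the labeled points that share a small cell with a target point, and it enlarges the cells as the fit improves. A polynomial-time version loses only a logarithmic factor.
\end{abstract}

\section{Introduction}

Our aim is to find how many unlabeled points are necessary and sufficient for domain adaptation under covariate shift, when the regression function may lie outside the reproducing kernel Hilbert space (RKHS) and the Radon--Nikodym derivative $\beta$ of the target marginal with respect to the source marginal is unknown.

If the model is well specified and $\beta$ is bounded, unweighted kernel ridge regression is already optimal \cite{MPW}. Under misspecification, a good approximation in the source domain can be poor in the target domain, and the usual remedy is to weight the labeled points by $\beta$ \cite{Shi,Gog}. Rates for the misspecified case with known $\beta$ are given in \cite{LG}. In practice $\beta$ is estimated from unlabeled data, and sufficient sample sizes for this are derived for the well-specified case in \cite{Giz,LFSG}.

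Myleiko, Solodky and Semenov \cite{MSS} treat both difficulties together and ask for the smallest unlabeled samples that preserve the accuracy available when $\beta$ is known. They assume that $\beta$ belongs to the RKHS and insert an estimate of it into a regularized Nystr\"om method. Their error bound keeps its order in $n$ when the unlabeled source and target samples both have size $n^{c}$, for an exponent $c\ge2$. These sizes come from balancing an upper bound for one algorithm, so the question of what is necessary remains open.

We answer this question for all algorithms, with upper and lower bounds that agree up to constants for all sample sizes. We use the source condition of \cite{MSS} on the power scale, with exponent $\gamma\in(0,\frac12)$, and a kernel of capacity $\alpha\in(0,1)$. We replace the condition on $\beta$ by a regularity condition of order $b>0$ that does not involve the kernel. It covers H\"older classes of order $b\le2$ and many discontinuous functions. Put
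\[
\varrho=\frac{2\gamma}{2\gamma+\alpha},\qquad
\kappa=1+\frac db+\frac{\alpha(1-2\gamma)}{2\gamma}.
\]
Theorem \ref{thm:main} shows that the minimax excess risk is of order
\begin{equation}\label{eq:rate}
r(n,M):=n^{-\varrho}+\min\{n^{-b/d},\,(nM)^{-1/\kappa}\}.
\end{equation}
The upper bound holds for every kernel of capacity $\alpha$, and the lower bound for Sobolev kernels. For $b<d\varrho$ the oracle rate $n^{-\varrho}$ is therefore attainable if and only if
\[
M\gtrsim n^{\varrho(d/b-\alpha)}.
\]
This size can be smaller than $n$. It is always too small to estimate $\beta$ with $L_1$-error of order $n^{-\varrho}$. The information is carried by close source--target pairs, which is why the product $nM$ appears.

The closest earlier lower bound is due to Ben-David and Urner \cite{BU}. By a birthday argument they show that target-realizable classification on a finite domain requires a total sample size of at least the order of the square root of the domain size. Our lower bound builds on this mechanism. Statistics of close pairs, at a resolution finer than the sample spacing, are also central to the theory of higher-order influence functions \cite{Rob,KBRW}.

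Our estimator selects points as in coarsened exact matching \cite{IKP}, and each of its stages is a disagreement-based regression in the sense of Amortila, Cao and Krishnamurthy \cite{ACK}. The new ingredient is a chaining scheme in which the size of the matching cells depends on the amplitude of the current correction. This is what closes the gap to the lower bound. The term $n^{-b/d}$ is attained without target data by aggregation of specialists \cite{FSSW}, used as in multi-group learning \cite{TH}; see \cite{Kim} for the related idea of target-independent inference.

Section 2 describes the model and the method, and Section 3 collects assumptions and lemmas. Upper bounds are obtained in Section 4. Section 5 contains the lower bound, the main theorem and two refinements. Section 6 works out an example. The remaining proofs are in the Appendices.

\section{Problem Settings}

Let $X=[0,1]^d$, with the maximum norm $|\cdot|$, and let $Y=[-1,1]$. The source and target distributions are
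\[
p(x,y)=\rho(y|x)\rho_S(x),\qquad q(x,y)=\rho(y|x)\rho_T(x),\qquad d\rho_T=\beta\,d\rho_S .
\]
We observe three independent i.i.d.\ samples: a labeled sample $\z=\{(x_i,y_i)\}_{i=1}^n$ from $p$, unlabeled points $x'_1,\dots,x'_M$ from $\rho_T$, and $N$ unlabeled points from $\rho_S$. Here $n\ge1$ and $M,N\ge0$. For $M=0$ we read $(nM)^{-1/\kappa}$ as $+\infty$.

The regression function is $f_q(x)=\int_Y y\,d\rho(y|x)$. Writing $\|\cdot\|_T$ for the norm of $L_{2,\rho_T}$, the excess risk of an estimator $\hat f$ is $\|\hat f-f_q\|_T^2$. All functions and sets below are measurable.

\medskip\noindent{\bf Source condition.}
Let $\HK$ be the RKHS of a continuous kernel on $X$, and let $J_T\colon\HK\to L_{2,\rho_T}$ be the inclusion. As in \cite{MSS,LG}, smoothness is measured in the target domain:
\begin{equation}\label{eq:source}
f_q=(J_TJ_T^*)^{\gamma}\mu_q,\qquad \|\mu_q\|_T\le\varkappa .
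\end{equation}
The misspecified case is $0<\gamma<\frac12$.

\medskip\noindent{\bf Balanced partitions.}
Fix $L\ge2$. A partition $\Pa$ of $X$ into $D$ cells is \emph{balanced} if $1/(LD)\le\rho_S(I)\le L/D$ for all $I\in\Pa$. We put
\[
\Delta(I):=\Big(\sup_I\beta-L\inf_I\beta\Big)_+,\qquad
\omega(\Pa):=\sum_{I\in\Pa}\rho_S(I)\Delta(I).
\]
Thus $\Delta(I)=0$ whenever $\beta$ varies on $I$ by a factor of at most $L$. The partition of $X$ into $2^{\ell d}$ dyadic cubes of side $2^{-\ell}$ is denoted by $\mathcal D_\ell$.

\medskip\noindent{\bf Matched subsampling.}
For $F,g\colon X\to[-1,1]$ and $a\in(0,1]$, let $\Pi_{F,a}g(x)$ be the point of $[F(x)-a,F(x)+a]$ nearest to $g(x)$. This function again takes values in $[-1,1]$. For a set $\Oc\subset X$ and functions $u,v$ define
\begin{equation}\label{eq:score}
\begin{gathered}
A_a(u,v):=\{x:|u(x)-v(x)|>a/4\},\\
\Sc_{\Oc,a}(u,v):=\sum_{i:\ x_i\in\Oc\cap A_a(u,v)}\big[(y_i-u(x_i))^2-(y_i-v(x_i))^2\big].
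\end{gathered}
\end{equation}
Note that $\Sc_{\Oc,a}(u,v)=-\Sc_{\Oc,a}(v,u)$.

The method has stages $j=0,\dots,J$, with amplitudes $a_j=2^{-j}$. Stage $j$ uses a finite set $\G_j$ of functions $X\to[-1,1]$ and a partition $\Pa_j$ into $D_j$ cells. We start from $F_{-1}=0$, and stage $j$ consists of two steps.
\begin{enumerate}
\item Let $\Oc_j$ be the union of the cells of $\Pa_j$ that contain one of the first $\min\{M,D_j\}$ target points.
\item With $\mathcal U_j=\{\Pi_{F_{j-1},a_j}g:g\in\G_j\}$, choose
\begin{equation}\label{eq:method}
F_j\in\operatorname*{arg\,min}_{u\in\mathcal U_j}\ \max_{v\in\mathcal U_j}\ \Sc_{\Oc_j,a_j}(u,v).
\end{equation}
\end{enumerate}
The output is $F_J$. At each stage every labeled point has weight $0$ or $1$, and the unlabeled source sample is not used.

\section{Auxiliary statements and assumptions}

\begin{assumption}\label{as:f}
The function $f_q$ satisfies \eqref{eq:source} with $0<\gamma<\frac12$ and $\varkappa>0$.
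\end{assumption}

\begin{assumption}\label{as:K}
For some $\alpha\in(0,1)$ and all $\delta>0$, the unit ball of $\HK$ has a $\delta$-net in the uniform norm with at most $\exp(C_{\mathsf K}\delta^{-2\alpha})$ elements.
\end{assumption}

By a \emph{Sobolev kernel} we mean one with $\HK=W_2^\tau(X)$, $\tau>d/2$, up to equivalence of norms. It satisfies Assumption \ref{as:K} with $\alpha=d/(2\tau)$ \cite{BS}.

\begin{assumption}\label{as:beta}
The measure $\rho_S$ has a Lebesgue density with values in $[1/L,L]$. Moreover, $0\le\beta\le L$, and for some $b>0$
\begin{equation}\label{eq:mod}
2^{-\ell d}\sum_{I\in\mathcal D_\ell}\Delta(I)\le L2^{-\ell b},\qquad \ell\ge0 .
\end{equation}
\end{assumption}

The source density is unknown and need not be smooth. Under Assumption \ref{as:beta} each $\mathcal D_\ell$ is balanced and $\omega(\mathcal D_\ell)\le L^22^{-\ell b}$. A sufficient condition for \eqref{eq:mod} is
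\begin{equation}\label{eq:point}
\beta(x)\le L\beta(x')+L|x-x'|^b,\qquad x,x'\in X .
\end{equation}
For a suitable $L$, condition \eqref{eq:point} holds for H\"older functions of order $b\le1$, and for $b$-th powers of nonnegative Lipschitz functions with any $b>0$. It also holds for nonnegative H\"older functions on $\mathbb R^d$ of order $1<b\le2$, because
\[
\beta(x+h)\le\beta(x+h)+\beta(x-h)\le2\beta(x)+C|h|^b .
\]
Condition \eqref{eq:mod} further admits normalized indicators of Lipschitz domains, with $b=1$.

Throughout, $C$ and $c$ are positive constants that depend only on $d,b,L,\gamma,\varkappa$ and the kernel. We use the notation
\begin{equation}\label{eq:exps}
\eta:=\frac bd,\qquad \xi:=\frac{\alpha(1-2\gamma)}{2\gamma},\qquad\text{so that}\qquad
\frac1\varrho=1+\xi+\alpha,\qquad \kappa=1+\xi+\frac1\eta .
\end{equation}

\begin{lemma}\label{lem:spec}
{\rm(a)} Let Assumptions \ref{as:f} and \ref{as:K} hold and let $0<\eps\le1$. Let $\G(\eps)$ consist of the truncations to $[-1,1]$ of the functions $g$ with $\|g\|_{\HK}\le\varkappa\eps^{-(1-2\gamma)/(4\gamma)}$. Then $\|f_q-g_*\|_T^2\le\varkappa^2\eps$ for some $g_*\in\G(\eps)$. For every $a\in(0,1]$, the class $\G(\eps)$ has a uniform $a/32$-net of at most $\exp(C\eps^{-\xi}a^{-2\alpha})$ functions with values in $[-1,1]$.

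{\rm(b)} For each $g\in\HK$ we have $J_Tg=(J_TJ_T^*)^\gamma\mu$ with $\|\mu\|_T\le\|g\|_T^{1-2\gamma}\|g\|_{\HK}^{2\gamma}$.
\end{lemma}

The next lemma compares $\rho_T$ with the restriction of $\rho_S$ to the occupied cells.

\begin{lemma}\label{lem:occ}
Let $\beta\le L$, let $\Pa$ be a balanced partition into $D$ cells, and put $\omega=\omega(\Pa)$. Let $\Oc$ be the union of the cells hit by $m$ independent points from $\rho_T$, where $1\le m\le D$. Then for every bounded $h\ge0$ and every $A\subset X$,
\begin{gather}
\frac Dm\,\E\int_\Oc h\,d\rho_S\le L^2\int h\,d\rho_T+L\,\omega\sup h,\label{eq:occ1}\\
\E\exp\Big(c_0m(\rho_T(A)-\omega)-\frac DL\rho_S(A\cap\Oc)\Big)\le1,\qquad c_0:=\frac1{2L^3(1+L^2)}.\label{eq:occ2}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:score}
Fix $\Oc\subset X$, $a\in(0,1]$ and $F,g_*,g_0,g\colon X\to[-1,1]$ with $\sup|g_0-g_*|\le a/32$. Put $u_0=\Pi_{F,a}g_0$, $v=\Pi_{F,a}g$ and
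\begin{gather*}
\Gamma_a:=a\,|f_q-g_*|\,\one\{|f_q-g_*|>a/32\},\\
Z:=4\sum_{i:\,x_i\in\Oc}\Gamma_a(x_i),\qquad
e(v):=\frac{na^2}{128}\,\rho_S(\Oc\cap A_a(u_0,v)).
\end{gather*}
Then
\[
\E\exp\Big(\frac{\Sc_{\Oc,a}(u_0,v)-Z+e(v)}{512}\Big)\le1 .
\]
\end{lemma}

The following is the batch form of the bound for specialists \cite{FSSW}.

\begin{lemma}\label{lem:sleep}
Consider a finite list of pairs $(U,g)$, with $U\subset X$ and $g\colon X\to[-1,1]$, in which $U=X$ occurs. Let the pairs carry weights $\varpi(U,g)>0$ of total mass at most $1$. There is an estimator $\bar F\colon X\to[-1,1]$, based on $\z$ alone, such that for every pair
\[
\E\int_U(\bar F-f_q)^2d\rho_S\le\int_U(g-f_q)^2d\rho_S+\frac8n\log\frac1{\varpi(U,g)} .
\]
\end{lemma}

Lemmas \ref{lem:spec}--\ref{lem:sleep} are proved in Appendix \ref{ap:a}. We also use the following consequence of Jensen's inequality, valid for any finite family of random variables:
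\begin{equation}\label{eq:max}
\E\max_\iota\,(V_\iota)_+\le\log\Big(1+\sum_\iota\E\exp(V_\iota)\Big).
\end{equation}

\section{Accuracy estimate of the matched subsampling}

We begin with an oracle inequality for an arbitrary function class.

\begin{proposition}\label{prop:oracle}
Let $\beta\le L$ and $M\ge1$, and let $\G$ be a class of functions $X\to[-1,1]$. Suppose that each $\G_j$ is a uniform $a_j/32$-net of $\G$, and that each $\Pa_j$ is balanced with $D_j\ge na_j^2$. Put $H_j=\log(1+\prod_{i\le j}|\G_i|)$. Then for every $g_*\in\G$,
\[
\E\|F_J-f_q\|_T^2\le C\bigg[\|f_q-g_*\|_T^2+a_J^2+\sum_{j=0}^J\Big(a_j\,\omega(\Pa_j)+\frac{H_j}n+\frac{H_jD_j}{nM}\Big)\bigg].
\]
\end{proposition}

\begin{proof}
Choose $g_j^0\in\G_j$ with $\sup|g_j^0-g_*|\le a_j/32$, and put
\[
u_j^0=\Pi_{F_{j-1},a_j}g_j^0,\qquad A_j=A_{a_j}(u_j^0,F_j).
\]

\emph{Step 1: decomposition of the error.}
We claim that $|F_{j-1}-g_*|\le a_j$ outside $A_0\cup\dots\cup A_{j-1}$. This is clear for $j=0$. If the inequality holds at $x$, then the projection onto $[F_{j-1}(x)-a_j,F_{j-1}(x)+a_j]$ fixes $g_*(x)$, so $|u_j^0(x)-g_*(x)|\le a_j/32$. If also $x\notin A_j$, then
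\[
|F_j(x)-g_*(x)|\le a_j/4+a_j/32\le a_{j+1},
\]
which proves the claim by induction. Now let $j$ be the first index with $x\in A_j$. Since $|F_i-F_{i-1}|\le a_i$, we have $|F_J(x)-g_*(x)|\le a_j+\sum_{i\ge j}a_i\le3a_j$. Hence
\begin{equation}\label{eq:decomp}
\|F_J-g_*\|_T^2\le a_J^2+9\sum_{j=0}^Ja_j^2\rho_T(A_j).
\end{equation}

\emph{Step 2: one stage.}
Fix $j$. Write $a,D,\Oc,\omega,\Sc$ for the objects of this stage and put $m=\min\{M,D\}$. The function $F_{j-1}$ is determined by a choice of one element from each of $\G_0,\dots,\G_{j-1}$. So the pairs $(F,g)$, where $F$ is a possible value of $F_{j-1}$ and $g\in\G_j$, lie in a deterministic family of size at most $\prod_{i\le j}|\G_i|$. Use the notation of Lemma \ref{lem:score} with $g_0=g_j^0$, put $A=A_a(u_0,v)$, and define
\begin{align*}
W&=\max_{(F,g)}\big(\Sc(u_0,v)-Z+e(v)\big)_+,\\
W'&=\max_{(F,g)}\Big(c_0m(\rho_T(A)-\omega)-\frac DL\rho_S(A\cap\Oc)\Big)_+ .
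\end{align*}
Lemma \ref{lem:score}, applied conditionally on the target sample, and \eqref{eq:max} give $\E W\le512H_j$. Likewise, \eqref{eq:occ2} gives $\E W'\le H_j$.

Now take $F=F_{j-1}$. By antisymmetry and \eqref{eq:method},
\[
-\Sc(u_j^0,F_j)\le\max_{v\in\mathcal U_j}\Sc(F_j,v)\le\max_{v\in\mathcal U_j}\Sc(u_j^0,v)\le Z+W .
\]
Therefore
\begin{equation}\label{eq:e}
e(F_j)\le Z+W-\Sc(u_j^0,F_j)\le2(Z+W).
\end{equation}
The definition of $W'$ and the inequality $a^2\le D/n$ yield
\begin{equation}\label{eq:transfer}
a^2\rho_T(A_j)\le a^2\omega+C\frac D{nm}\big(e(F_j)+W'\big).
\end{equation}
Since $\Gamma_a\le2a$, it follows from \eqref{eq:occ1} that
\[
\frac D{nm}\E Z\le C\Big(\int\Gamma_a\,d\rho_T+a\omega\Big).
\]
Finally, $D/(nm)\le1/n+D/(nM)$. Taking expectations in \eqref{eq:e} and \eqref{eq:transfer}, we obtain
\begin{equation}\label{eq:stage}
a_j^2\,\E\rho_T(A_j)\le C\Big(\int\Gamma_{a_j}d\rho_T+a_j\,\omega(\Pa_j)+\frac{H_j}n+\frac{H_jD_j}{nM}\Big).
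\end{equation}

\emph{Step 3: summation.}
For $t\ge0$, the sum of those $a_j$ that are smaller than $32t$ is at most $64t$. Hence $\sum_j\Gamma_{a_j}\le64(f_q-g_*)^2$. Inserting \eqref{eq:stage} into \eqref{eq:decomp} and using the triangle inequality completes the proof.
\end{proof}

The bound indicates how to choose the partitions. The bias $\omega(\Pa_j)$ is multiplied by the amplitude $a_j$, while the cost $D_j/(nM)$ of a fine partition is multiplied by the entropy $H_j$. So the large corrections, for which there are few candidates, should use the finest cells.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:f}--\ref{as:beta} hold with $\eta<\varrho$, and suppose that
\[
\eps:=\max\{n^{-\varrho},(nM)^{-1/\kappa}\}\le n^{-\eta}.
\]
Let $J\ge0$ be the least integer with $a_J^2\le\eps$, and let $\G_j$ be the $a_j/32$-nets of $\G(\eps)$ from Lemma \ref{lem:spec}. Let $\Pa_j$ be the coarsest of the partitions $\mathcal D_\ell$ with
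\[
D_j\ge\eps^{-1/\eta}a_j^\theta,\qquad\theta:=\frac{1+3\alpha}2 .
\]
Then $\E\|F_J-f_q\|_T^2\le C\eps$.
\end{theorem}

\begin{proof}
By \eqref{eq:exps} and $\eta<\varrho$ we have $2\alpha<\theta<1+\alpha<\min\{2,1/\eta\}$. Since $\eps^{-1/\eta}\ge n$ and $a_J^2\ge\eps/4$,
\[
\eps^{-1/\eta}a_j^\theta\ge na_j^2\ge n\eps/4\ge1/4 .
\]
Thus $na_j^2\le D_j\le C\eps^{-1/\eta}a_j^\theta$, and Proposition \ref{prop:oracle} applies. We also have $H_j\le C\eps^{-\xi}a_j^{-2\alpha}$ and $\omega(\Pa_j)\le L^2D_j^{-\eta}$. Summing geometric series gives
\begin{align*}
\sum_ja_j\,\omega(\Pa_j)&\le C\eps\sum_ja_j^{1-\theta\eta}\le C\eps,\\
\sum_j\frac{H_j}n&\le C\frac{\eps^{-\xi-\alpha}}n=C\eps\,\frac{\eps^{-1/\varrho}}n\le C\eps,\\
\sum_j\frac{H_jD_j}{nM}&\le C\frac{\eps^{-\xi-1/\eta}}{nM}\sum_ja_j^{\theta-2\alpha}\le C\eps\,\frac{\eps^{-\kappa}}{nM}\le C\eps .
\end{align*}
It remains to take $g_*$ from Lemma \ref{lem:spec}(a).
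\end{proof}

\begin{remark}
With the same partition at all stages, Proposition \ref{prop:oracle} would require $nM\gtrsim\eps^{-\kappa-\alpha}$. The varying cell size saves the factor $\eps^{-\alpha}$.
\end{remark}

If the target sample is too small for Theorem \ref{thm:upper}, we discard it.

\begin{proposition}\label{prop:source}
Let Assumptions \ref{as:f}--\ref{as:beta} hold with $\eta<1$. There is an estimator $\bar F$, based on $\z$ alone, with $\E\|\bar F-f_q\|_T^2\le C(n^{-\varrho}+n^{-\eta})$.
\end{proposition}

The proof is given in Appendix \ref{ap:b}.

\section{Minimal sample sizes for an unknown Radon--Nikodym derivative}

\subsection{Main result}

Define the minimax risk
\[
\mathcal E(n,M,N):=\inf_{\hat f}\,\sup\,\E\|\hat f-f_q\|_T^2 .
\]
The infimum is over all estimators, possibly randomized, based on the three samples. The supremum is over all distributions that satisfy Assumptions \ref{as:f} and \ref{as:beta}.

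\begin{proposition}\label{prop:lower}
Consider a Sobolev kernel, with $\alpha=d/(2\tau)$. There is $L_0=L_0(d,b)$ such that for $L\ge L_0$ and all $n,M,N$,
\[
\mathcal E(n,M,N)\ge c\,r(n,M).
\]
The bound persists if $\rho_S$ is known to be uniform, $f_q$ and $\beta$ are infinitely differentiable, and $\beta$ is strictly positive, satisfies \eqref{eq:point} and has H\"older norm of order $b$ at most $L_0$.
\end{proposition}

\begin{proof}
Let $\chi\colon\mathbb R^d\to[0,1]$ be a smooth function that is supported in $(0,1)^d$ and equals $1$ on $[\frac14,\frac34]^d$. Let $x_c$ be the centre of $X$. Put $\psi(x)=\exp(-1/(1-16|x-x_c|_2^2))$ for $|x-x_c|_2<\frac14$ and $\psi(x)=0$ otherwise. Then $\psi$ and $\psi^b$ are smooth, and $\chi=1$ on their support. For a cube $I$, let $\chi_I$ and $\psi_I$ be the copies rescaled to $I$.

Let $k=2^{\ell_1d}$ with $\ell_1\ge1$. The letter $Q$ runs over the cubes of $\mathcal D_{\ell_1}$ in the half $X_0=[0,\frac12]\times[0,1]^{d-1}$. For signs $s=(s_Q)$ put $g_s=\sum_Qs_Q\chi_Q$. Its Sobolev norm of any integer order $r\ge0$ is at most $C_r2^{\ell_1r}$. By interpolation,
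\begin{equation}\label{eq:gs}
\|g_s\|_{\HK}\le C2^{\ell_1\tau}=Ck^{1/(2\alpha)} .
\end{equation}
In all constructions the output is $y=\pm1$ with conditional mean $f_q(x)$, and $\rho_S$ is uniform. The unlabeled source sample is then independent of everything else and can be ignored.

\emph{Step 1: the oracle term.}
This step is classical. Take $\beta=1$, $k\asymp n^{\alpha/(2\gamma+\alpha)}$ and $f_q=ag_s$ with $a=c'k^{-\gamma/\alpha}\le\frac12$. For small $c'$, condition \eqref{eq:source} holds by \eqref{eq:gs} and Lemma \ref{lem:spec}(b). Changing one sign changes $f_q$ by at least $ca^2/k$ in squared norm, and the Kullback--Leibler divergence between the two laws of $\z$ is at most $Cna^2/k\le C$. Assouad's lemma \cite[Theorem 2.12]{Tsy} gives the lower bound $ca^2\asymp n^{-\varrho}$. This proves the proposition for $\eta\ge\varrho$, so from now on let $\eta<\varrho$.

\emph{Step 2: a family of shifts.}
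Let $\ell\ge\ell_1+3$, $h=2^{-\ell}$ and $D=h^{-d}$. Group the cubes of $\mathcal D_\ell$ in $X_0$ into pairs $\pi=I_\pi^+\cup I_\pi^-$, where the two cubes of a pair have the same dyadic parent. For signs $\sigma=(\sigma_\pi)$ put
\begin{gather*}
w_\sigma=\psi_{[1/2,1]^d}+h\sum_\pi\psi_{I_\pi^{\sigma_\pi}},\qquad
\beta_\sigma=\frac{w_\sigma^b}{\int_Xw_\sigma^b\,dx},\\
f_{s,\sigma}=g_s\sum_\pi\sigma_\pi\big(\chi_{I_\pi^+}-\chi_{I_\pi^-}\big).
\end{gather*}
The denominator equals $(2^{-d}+h^b/4)\int\psi^b\,dx$. It does not depend on $\sigma$ and lies between two positive constants. Each pair therefore has target mass of order $D^{-1-\eta}$, and $\rho_T(X_0)\asymp D^{-\eta}$.

The Lipschitz constant of $w_\sigma$ is bounded in terms of $d$. So $\beta_\sigma$ is bounded by $L$ and satisfies \eqref{eq:point} for $L\ge L_0(d,b)$. The bumps $h^b\psi_I^b$ have disjoint supports, so the H\"older norm of order $b$ of $\beta_\sigma$ is also bounded in terms of $d$ and $b$.

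On the support of $\beta_\sigma$ we have $f_{s,\sigma}=g_s$. By Lemma \ref{lem:spec}(b) and \eqref{eq:gs}, this function has a representation \eqref{eq:source} with
\[
\|\mu_q\|_T\le\|g_s\|_T^{1-2\gamma}\|g_s\|_{\HK}^{2\gamma}\le CD^{-\eta(1-2\gamma)/2}k^{\gamma/\alpha}\le\varkappa/2,
\]
provided that $k\le c_1D^{\eta\xi}$ for a small constant $c_1$.

Let $D$ be the least power of $2^d$ with
\begin{equation}\label{eq:D}
D\ge C_1\max\{n,(nM)^{1/(\eta\kappa)}\},
\end{equation}
and let $k$ be the largest power of $2^d$ with $k\le c_1D^{\eta\xi}$. Since $0<\eta\xi<1$, a large constant $C_1$ ensures $1\le\ell_1\le\ell-3$.

\emph{Step 3: a symmetry.}
Let all signs be independent and uniform, and let $x'_0$ be a further point drawn from $\rho_T$. The Bayes risk of $\hat f$ equals $\E(\hat f(x'_0)-f_{s,\sigma}(x'_0))^2$. Call a pair $\pi\subset Q$ \emph{central} if it lies in the copy of $[\frac14,\frac34]^d$ inside $Q$. A fraction $2^{-d}$ of the pairs is central. Let $\Omega$ be the event that
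\begin{itemize}
\item $x'_0$ lies in a central pair of some cube $Q$, and
\item no pair in this $Q$ contains both a labeled point and one of $x'_0,x'_1,\dots,x'_M$.
\end{itemize}
This event depends only on the inputs.

Fix the data and $x'_0$ so that $\Omega$ occurs. Reverse the sign $s_Q$, and reverse $\sigma_\pi$ for each pair $\pi\subset Q$ that contains a labeled point. This involution of the parameters preserves $f_{s,\sigma}(x_i)$ for $1\le i\le n$ and $\beta_\sigma(x'_i)$ for $0\le i\le M$. It therefore preserves the posterior distribution. On the other hand, it reverses $f_{s,\sigma}(x'_0)=s_Q$. So this value is uniform on $\{-1,1\}$ under the posterior, and the conditional mean squared error is at least $1$. The Bayes risk is thus at least $\mathbb P(\Omega)$.

The point $x'_0$ lies in a central pair with probability at least $cD^{-\eta}$. Each cube $Q$ contains $D/(2k)$ pairs, each of source mass $2/D$ and target mass at most $CD^{-1-\eta}$. Given the signs and $x'_0$, the second requirement in $\Omega$ fails with probability at most
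\[
\frac{2n}D+nM\cdot\frac D{2k}\cdot\frac2D\cdot CD^{-1-\eta}\le\frac{2n}D+C\frac{nM}{D^{\eta\kappa}} .
\]
By \eqref{eq:D} this is at most $\frac12$ for large $C_1$. Hence
\[
\mathbb P(\Omega)\ge cD^{-\eta}\ge c\min\{n^{-\eta},(nM)^{-1/\kappa}\}.
\]

\emph{Step 4: positivity.}
Replace $\beta_\sigma$ by $(1-\vartheta)\beta_\sigma+\vartheta$ with $\vartheta\in(0,1)$. This preserves \eqref{eq:point} and the bounds on the norms. For the new target measure, $\|f_{s,\sigma}-g_s\|_T^2\le4\vartheta$, and $\|g_s\|_T^2$ grows by at most $\vartheta$. Apply Lemma \ref{lem:spec}(b) separately to the smooth functions $g_s$ and $f_{s,\sigma}-g_s$. As $\gamma<\frac12$, the second contribution tends to zero with $\vartheta$. So for small $\vartheta$, condition \eqref{eq:source} holds for each of the finitely many $(s,\sigma)$.

The joint density of $x'_0,\dots,x'_M$ is at least $(1-\vartheta)^{M+1}$ times the former one. Hence the same is true of the Bayes risk, and it suffices to take $\vartheta$ small.
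\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
For every kernel that satisfies Assumption \ref{as:K} we have $\mathcal E(n,M,N)\le C\,r(n,M)$. For a Sobolev kernel, with $\alpha=d/(2\tau)$ and $L\ge L_0(d,b)$, we have
\[
\mathcal E(n,M,N)\asymp n^{-\frac{2\gamma}{2\gamma+\alpha}}+\min\Big\{n^{-b/d},\ (nM)^{-1/\kappa}\Big\},\qquad
\kappa=1+\frac db+\frac{\alpha(1-2\gamma)}{2\gamma},
\]
uniformly in $n\ge1$ and $M,N\ge0$.
\end{theorem}

\begin{proof}
If $\eta\ge\varrho$, then \eqref{eq:mod} also holds with $d\varrho$ in place of $b$, and Proposition \ref{prop:source} gives the bound $Cn^{-\varrho}$. If $\eta<\varrho$, we use Theorem \ref{thm:upper} when $(nM)^{-1/\kappa}\le n^{-\eta}$, and Proposition \ref{prop:source} otherwise. The lower bound is Proposition \ref{prop:lower}.
\end{proof}

If both marginals are known, one can simulate any number of target points. Together with Step 1 above, this shows that $n^{-\varrho}$ is indeed the oracle rate.

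\begin{corollary}\label{cor:size}
Under the conditions of the second part of Theorem \ref{thm:main}, the following holds for every $N$.

{\rm(a)} If $b\ge d\varrho$, the oracle rate is attained with $M=0$.

{\rm(b)} If $b<d\varrho$, put $M_0=n^{\eta(1+\xi)}$ and $M_*=n^{\varrho(d/b-\alpha)}$. Then
\[
\mathcal E(n,M,N)\asymp
\begin{cases}
n^{-b/d},&M\le M_0,\\
(nM)^{-1/\kappa},&M_0\le M\le M_*,\\
n^{-\varrho},&M\ge M_* .
\end{cases}
\]
In particular, a sequence $M=M(n)$ preserves the oracle rate if and only if $\liminf_{n\to\infty}M/M_*>0$.
\end{corollary}

\begin{proof}
Solve $(nM)^{-1/\kappa}=n^{-\eta}$ and $(nM)^{-1/\kappa}=n^{-\varrho}$ for $M$. By \eqref{eq:exps}, $\eta\kappa-1=\eta(1+\xi)$ and $\varrho\kappa-1=\varrho(1/\eta-\alpha)$.
\end{proof}

As $b$ increases to $d\varrho$, the exponent of $M_*$ tends to $1-\alpha\varrho>0$. So the minimal sample size is discontinuous at the threshold. It is of smaller order than $n$ when $1/\varrho<d/b<1/\varrho+\alpha$.

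\begin{remark}
At the critical size, $\beta$ cannot be estimated to the accuracy $n^{-\varrho}$. In Step 2, choose $D\asymp M^{1/(1+\eta)}$ so that each pair has target mass at most $1/(2M)$. Each pair is then missed by the target sample with probability at least $\frac12$, in which case the unlabeled data say nothing about $\sigma_\pi$. Hence every estimate $\tilde\beta$ built from unlabeled data has worst-case expected $L_1$-error at least $cM^{-\eta/(1+\eta)}$. For $M=M_*$ this equals $cn^{-\varrho(1-\alpha\eta)/(1+\eta)}$, which exceeds $n^{-\varrho}$ by a power of $n$. An analysis that adds $\|\beta-\tilde\beta\|_{L_1}$ to the excess risk therefore cannot reach the oracle rate at $M=M_*$.
\end{remark}

\begin{remark}
For positive $\beta$, the need for unlabeled data is caused by misspecification. If $\beta>0$ and \eqref{eq:source} holds with $\gamma=\frac12$, then $f_q$ agrees $\rho_S$-almost everywhere with an element of $\HK$ of norm at most $\varkappa$. Unweighted regression then attains the oracle rate, however irregular $\beta$ is \cite{MPW}. By Proposition \ref{prop:lower}, for every $\gamma<\frac12$ and $b<d\varrho$ no method can do so without target data.
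\end{remark}

\subsection{Refinement of main result}

Rule \eqref{eq:method} searches through exponentially large nets. For Sobolev kernels the search can be replaced by dynamic programming.

\begin{theorem}\label{thm:poly}
For a Sobolev kernel and $n\ge2$, under Assumptions \ref{as:f} and \ref{as:beta}, there is an estimator with
\[
\E\|\hat f-f_q\|_T^2\le C\,r(n,M)\log^3n
\]
that uses no unlabeled source points and can be computed and evaluated with at most $n^C$ elementary operations on real numbers.
\end{theorem}

Unlabeled source points make it possible to drop the condition on the source density.

\begin{theorem}\label{thm:free}
Let Assumptions \ref{as:f} and \ref{as:K} hold and let $n\ge2$. Let $\rho_S$ be any probability measure without atoms, and let $\beta\le L$ satisfy \eqref{eq:point}. If $b\ge d\varrho$, the risk $Cn^{-\varrho}$ is attained with $M=N=0$. If $b<d\varrho$, the risk $C\,r(n,M)$ is attained whenever $N\ge C'n^{\varrho d/b}\log n$, for a sufficiently large constant $C'$.
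\end{theorem}

The lower bound of Proposition \ref{prop:lower} applies to this class too, so for such $N$ the critical target sample size is still $M_*$. Both theorems are proved in Appendix \ref{ap:c}.

\section{Illustration}

The experiments in \cite{MSS} use a kernel with $\HK=W_2^{3/4}(0,1)$, so that $d=1$ and $\alpha=\frac23$. Their regression function has a jump. Under the uniform target measure it satisfies \eqref{eq:source} for every $\gamma<\frac13$. For the limiting value $\gamma=\frac13$ we have $\varrho=\frac12$ and $\xi=\frac13$, and Corollary \ref{cor:size} gives the following orders.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
$b$ & risk for $M=0$ & $M_0$ & risk for $M_0\le M\le M_*$ & minimal $M$ for risk $n^{-1/2}$\\
\hline
$\ge1/2$ & $n^{-1/2}$ & -- & -- & $0$\\
$2/5$ & $n^{-2/5}$ & $n^{8/15}$ & $(nM)^{-6/23}$ & $n^{11/12}$\\
$3/8$ & $n^{-3/8}$ & $n^{1/2}$ & $(nM)^{-1/4}$ & $n$\\
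$1/4$ & $n^{-1/4}$ & $n^{1/3}$ & $(nM)^{-3/16}$ & $n^{5/3}$\\
\hline
\end{tabular}
\end{center}

The derivative $\beta(x)=2\sqrt x$ used in \cite{MSS} satisfies \eqref{eq:point} with $b=\frac12$. For bounded outputs, Theorem \ref{thm:free} places this shift in the first row.

In higher dimensions even smooth derivatives require target data. For $d=10$, $\tau=15$, $\gamma=\frac14$ and $b=2$, the oracle rate is $n^{-3/5}$, the rate without target data is $n^{-1/5}$, and $M_*=n^{14/5}$.

\section{Conclusions}

We have found the order of the minimax risk for misspecified kernel regression under an unknown covariate shift, as a function of all three sample sizes. Below the threshold $b=d\varrho$, every method needs of order $n^{\varrho(d/b-\alpha)}$ unlabeled target points to match the oracle. This includes Nystr\"om methods with any choice of estimated weights. Matched subsampling shows that this number is also sufficient.

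Several questions remain open. Our estimators use the values of $\gamma$ and $b$, and we have not studied adaptation to them. H\"older smoothness of order $b>2$ does not by itself imply \eqref{eq:mod} with the same $b$; for such balls we have the lower bound, but the upper bound only with $b=2$. Finally, for an arbitrary source measure we do not know whether the size $N$ in Theorem \ref{thm:free} is minimal.

\appendix

\section{Appendix. Proof of Auxiliary Statements}\label{ap:a}

\noindent{\bf Proof of Lemma \ref{lem:spec}.}
(a) Put $\lambda=\eps^{1/(2\gamma)}$ and $g_\lambda=(\lambda I+J_T^*J_T)^{-1}J_T^*f_q$. For $t\ge0$ we have $\lambda t^\gamma/(\lambda+t)\le\lambda^\gamma$ and $t^{\gamma+1/2}/(\lambda+t)\le\lambda^{\gamma-1/2}$. Hence
\[
\|f_q-g_\lambda\|_T\le\varkappa\sqrt\eps,\qquad\|g_\lambda\|_{\HK}\le R:=\varkappa\eps^{-(1-2\gamma)/(4\gamma)} .
\]
Truncation to $[-1,1]$ fixes $f_q$ and does not increase pointwise distances. So we can take for $g_*$ the truncation of $g_\lambda$, and truncate the nets from Assumption \ref{as:K}. Their logarithmic size is at most $C(R/a)^{2\alpha}\le C\eps^{-\xi}a^{-2\alpha}$.

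(b) Put $T=J_TJ_T^*$. By the polar decomposition, $J_Tg=T^{1/2}v$ with $\|v\|_T\le\|g\|_{\HK}$. For $\mu=T^{1/2-\gamma}v$, H\"older's inequality in the spectral representation gives $\|\mu\|_T\le\|T^{1/2}v\|_T^{1-2\gamma}\|v\|_T^{2\gamma}$. \qed

\medskip\noindent{\bf Proof of Lemma \ref{lem:occ}.}
For $x\in I\in\Pa$ put $\bar\beta(x)=\rho_T(I)/\rho_S(I)$. This value lies between $\inf_I\beta$ and $\sup_I\beta$, so on $I$
\begin{equation}\label{eq:compare}
\bar\beta\le L\beta+\Delta(I),\qquad\beta\le L\bar\beta+\Delta(I).
\end{equation}
The cell $I$ is occupied with probability $o_I=1-(1-\rho_T(I))^m$. Since $m\rho_T(I)\le L^2$ and $1-\exp(-t)\ge t/(1+t)$ for $t\ge0$,
\[
\frac{m\rho_T(I)}{1+L^2}\le o_I\le m\rho_T(I).
\]
The upper bound gives $\frac Dm\E\int_\Oc h\,d\rho_S\le L\int h\bar\beta\,d\rho_S$, and \eqref{eq:occ1} follows from \eqref{eq:compare}.

The cell counts $\nu_I$ are multinomial and hence negatively associated. Thus $\E\prod_I\phi_I(\nu_I)\le\prod_I\E\phi_I(\nu_I)$ for nonnegative nonincreasing functions $\phi_I$ \cite{DR}. Put $t_I=\frac DL\rho_S(A\cap I)\in[0,1]$. Since $1-\exp(-t)\ge t/2$ on $[0,1]$,
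\[
\E\exp\Big(-\frac DL\rho_S(A\cap\Oc)\Big)\le\prod_I\Big(1-\frac{o_It_I}2\Big)\le\exp\Big(-\frac12\sum_Io_It_I\Big).
\]
By the lower bounds on $o_I$ and $\rho_S(I)$, and by \eqref{eq:compare},
\[
\sum_Io_It_I\ge\frac m{L^2(1+L^2)}\int_A\bar\beta\,d\rho_S\ge\frac{m(\rho_T(A)-\omega)}{L^3(1+L^2)} .
\]
This proves \eqref{eq:occ2}. \qed

\medskip\noindent{\bf Proof of Lemma \ref{lem:score}.}
Put $A=\Oc\cap A_a(u_0,v)$. Fix $x\in A$ and omit it from the notation. The difference $\delta=v-u_0$ satisfies $a/4<|\delta|\le2a$. An observation at $x$ contributes $\zeta=\delta(2y-u_0-v)$ to \eqref{eq:score}, and
\[
\E[\zeta\,|\,x]=-\delta^2+2\delta(g_0-u_0)+2\delta(f_q-g_0).
\]
The middle term is nonpositive, because $u_0$ is the projection of $g_0$ onto an interval that contains $v$. Moreover, $|f_q-g_0|\le a/16+\Gamma_a/a$. Hence
\[
\E[\zeta\,|\,x]\le-\delta^2+\frac{a|\delta|}8+4\Gamma_a\le-\frac{a^2}{32}+4\Gamma_a .
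\]
Given $x$, the variable $\zeta$ ranges over an interval of length at most $8a$. Hoeffding's lemma with $t=1/512$ yields
\[
\E[\exp(t(\zeta-4\Gamma_a))\,|\,x]\le\exp\Big(-\frac{ta^2}{32}+8t^2a^2\Big)=\exp\Big(-\frac{ta^2}{64}\Big)\le1-\frac{ta^2}{128}.
\]
An observation with $x\notin A$ contributes a nonpositive amount to $\Sc_{\Oc,a}(u_0,v)-Z$. By independence,
\[
\E\exp\big(t(\Sc_{\Oc,a}(u_0,v)-Z)\big)\le\Big(1-\frac{ta^2\rho_S(A)}{128}\Big)^n\le\exp(-t\,e(v)),
\]
as required. \qed

\medskip\noindent{\bf Proof of Lemma \ref{lem:sleep}.}
Put $\varpi_0=\varpi$. For $i=1,\dots,n$, let $G_i(x)$ be the $\varpi_{i-1}$-weighted mean of $g(x)$ over the pairs with $x\in U$, and set
\[
\varpi_i(U,g)=\varpi_{i-1}(U,g)\exp\Big(\tfrac18\one_U(x_i)\big[(y_i-G_i(x_i))^2-(y_i-g(x_i))^2\big]\Big).
\]
The function $u\mapsto\exp(-(y-u)^2/8)$ is concave for $|y-u|\le2$. By Jensen's inequality the total weight does not increase, so $\varpi_n(U,g)\le1$. Take logarithms and expectations. Since $G_i$ depends only on the first $i-1$ observations,
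\[
\sum_{i=1}^n\E\int_U\big[(G_i-f_q)^2-(g-f_q)^2\big]d\rho_S\le8\log\frac1{\varpi(U,g)} .
\]
By convexity, $\bar F=\frac1n\sum_iG_i$ has the stated property. \qed

\section{Appendix. Proof of Proposition \ref{prop:source}}\label{ap:b}

Let $\eps=n^{-\varrho}$, and let $\G'$ be the net from Lemma \ref{lem:spec}(a) with $a=\sqrt\eps$. Then $\log|\G'|\le C\eps^{-\xi-\alpha}=Cn\eps$, and some $g_0\in\G'$ satisfies $\|g_0-f_q\|_T^2\le C\eps$.

Let $\ell_*\ge0$ be the least integer with $2^{\ell_*d}\ge n$. Consider all dyadic trees with root $X$ and depth at most $\ell_*$ in which some leaves are marked, and let $U$ be the union of the marked leaves. List the nodes in preorder and record whether each is split, a marked leaf or an unmarked leaf. This is a prefix-free code over three letters. By Kraft's inequality, we may give the pair $(U,g)$, $g\in\G'$, the weight $3^{-\nu}/|\G'|$, where $\nu$ is the number of nodes. Let $\bar F$ be the estimator from Lemma \ref{lem:sleep}.

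For the analysis, let $t$ run over $\{L2^{-i}:i\ge1\}$. Call a cube $I$ \emph{$t$-mixed} if $\sup_I\beta>t$ and $\inf_I\beta\le t/(2L)$. Such a cube has $\Delta(I)>t/2$. Starting from $X$, repeatedly split every $t$-mixed cube of level less than $\ell_*$. Then mark the leaves with $\inf_I\beta>t/(2L)$. Let $U_t$ be the resulting set and $\nu_t$ the number of nodes. Lemma \ref{lem:sleep} gives
\begin{equation}\label{eq:Ut}
\E\int_{U_t}(\bar F-f_q)^2d\rho_S\le\int_{U_t}(g_0-f_q)^2d\rho_S+C\Big(\frac{\nu_t}n+\eps\Big).
\end{equation}
The values of $t$ for which a given cube $I$ is $t$-mixed sum to at most $4\Delta(I)$. By \eqref{eq:mod} and $b<d$,
\begin{equation}\label{eq:nodes}
\sum_tt\,\nu_t\le L+2^{d+2}\sum_{\ell<\ell_*}\sum_{I\in\mathcal D_\ell}\Delta(I)\le L+C\sum_{\ell<\ell_*}2^{\ell(d-b)}\le Cn^{1-\eta}.
\end{equation}

Put $w=\sum_tt\,\one_{U_t}$, and put $\Delta_*(x)=\Delta(I)$ for $x\in I\in\mathcal D_{\ell_*}$. We claim that
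\begin{equation}\label{eq:w}
w\le4L\beta,\qquad\beta\le2w+4\Delta_* .
\end{equation}
The first inequality holds because $x\in U_t$ implies $t<2L\beta(x)$. For the second, let $\beta(x)>0$ and choose $t$ with $t<\beta(x)\le2t$. If $x\in U_t$, then $\beta(x)\le2w(x)$. Otherwise the leaf containing $x$ is $t$-mixed. It then has level $\ell_*$, and $\beta(x)\le2t\le4\Delta_*(x)$.

Multiply \eqref{eq:Ut} by $t$ and sum. Using \eqref{eq:nodes} and \eqref{eq:w}, we get
\[
\E\|\bar F-f_q\|_T^2\le8L\|g_0-f_q\|_T^2+C(n^{-\eta}+\eps)+16\,\omega(\mathcal D_{\ell_*})\le C(n^{-\varrho}+n^{-\eta}).
\]
This completes the proof. \qed

\section{Appendix. Proof of Theorems \ref{thm:poly} and \ref{thm:free}}\label{ap:c}

\noindent{\bf Proof of Theorem \ref{thm:poly}.}
It suffices to give polynomial-time versions of Theorem \ref{thm:upper} and Proposition \ref{prop:source}. We may assume that $n$ is large.

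\emph{Piecewise polynomial nets.}
We use the following theorem of Birman and Solomyak \cite{BS}. For $g\in W_2^\tau(X)$, $\tau>d/2$, and every integer $K\ge1$, there are a partition of $X$ into at most $K$ dyadic cubes and a piecewise polynomial of degree less than $\tau$ on it whose uniform distance from $g$ is at most $CK^{-\tau/d}\|g\|_{W_2^\tau}$.

Let $n^{-\varrho}\le\eps\le1$ and $\sqrt\eps/2\le a\le1$. The radius $R$ of the ball that defines $\G(\eps)$ satisfies $R/a\le n^C$. By the Sobolev embedding, the elements of this ball are H\"older continuous, of some positive order, with norm at most $CR$. So there is $\ell_{\max}\le C\log n$ such that they vary by at most $a/64$ on cubes of level $\ell_{\max}$. We also take $\ell_{\max}\ge\ell_*$.

Apply the quoted theorem with accuracy $a/64$. Merge all cubes deeper than $\ell_{\max}$ into their ancestors of that level, and use constants there. On each remaining cube the polynomial is bounded by $CR+1$, so its coefficients in the monomial basis are at most $n^C$. Round them to a grid of step $n^{-C'}$, fine enough to change the values by at most $a/64$, and truncate the values to $[-1,1]$. The results belong to an explicit set $\mathcal V$ of at most $n^C$ truncated polynomials.

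A \emph{tree function} $g$ is a partition of $X$ into dyadic cubes of level at most $\ell_{\max}$, together with an element of $\mathcal V$ on each cube. Write $|g|$ for the number of cubes. We have shown that each $g_*\in\G(\eps)$ is uniformly within $a/32$ of a tree function $g^0$ with
\begin{equation}\label{eq:size}
|g^0|\le C\eps^{-\xi}a^{-2\alpha}.
\end{equation}
There are at most $(4|\mathcal V|)^K$ tree functions with $|g|=K$. So we can fix $\Lambda\asymp\log n$ with $\sum_g\exp(-\Lambda|g|/512)\le1$.

\emph{The regime of Theorem \ref{thm:upper}.}
Keep $\eps$, $J$ and $\Pa_j$. Split the labeled sample and the target sample into $J+1$ blocks, of sizes $n'=\lfloor n/(J+1)\rfloor$ and $M'=\lfloor M/(J+1)\rfloor$, and use block $j$ at stage $j$. In this regime $M\ge n^{\eta}$ and $J\le C\log n$. Hence $n'\ge cn/\log n$ and $M'\ge cM/\log n$.

At stage $j$, abbreviate $\Pi=\Pi_{F_{j-1},a_j}$ and $\Sc(g,g')=\Sc_{\Oc_j,a_j}(\Pi g,\Pi g')$. We replace \eqref{eq:method} by $F_j=\Pi\hat g$, where the tree function $\hat g$ minimizes
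\[
\Phi(g)=3\Lambda|g|+\max_{g'}\big(\Sc(g,g')-\Lambda|g'|\big).
\]
The maximum is over the tree functions $g'$ whose partition refines that of $g$.

Because of this restriction, $\Phi(g)$ is a sum of costs over the cubes of $g$. Each cost depends only on the cube and on the element of $\mathcal V$ placed on it. It is in turn the maximum of an additive functional over the tree functions on that cube. Both optimizations are therefore solved by bottom-up recursion on the dyadic tree, as for dyadic CART \cite{Don}. There are at most $n^C$ cubes and elements of $\mathcal V$, and at most $D_j\le n^C$ target points are read. So the running time is polynomial.

For the analysis, condition on the earlier blocks, so that $F_{j-1}$ is fixed. Let $g^0$ satisfy \eqref{eq:size} with $a=a_j$. Define $W$ and $W'$ as in the proof of Proposition \ref{prop:oracle}, with $n',M'$ in place of $n,M$, but maximize over all tree functions $g$ and subtract $\Lambda|g|$ inside the positive parts. By \eqref{eq:max} and the choice of $\Lambda$, we have $\E W+\E W'\le C$. The definition of $W$ gives
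\[
\Phi(g^0)\le3\Lambda|g^0|+Z+W .
\]
The common refinement of the partitions of $\hat g$ and $g^0$ has at most $|\hat g|+|g^0|$ cubes. Taking for $g'$ the function $g^0$ on this refinement, we get
\begin{align*}
\Phi(\hat g)&\ge2\Lambda|\hat g|-\Lambda|g^0|-\Sc(g^0,\hat g)\\
&\ge\Lambda|\hat g|-\Lambda|g^0|+e(F_j)-Z-W .
\end{align*}
Since $\Phi(\hat g)\le\Phi(g^0)$, inequality \eqref{eq:e} is replaced by
\[
e(F_j)+\Lambda|\hat g|\le2(Z+W)+4\Lambda|g^0| .
\]
Inequality \eqref{eq:transfer} holds with $W'+\Lambda|\hat g|$ in place of $W'$. Thus \eqref{eq:stage} holds with $n',M'$ in place of $n,M$, and with $C\eps^{-\xi}a_j^{-2\alpha}\log n$ in place of $H_j$. Steps 1 and 3 are unchanged, and the sums in the proof of Theorem \ref{thm:upper} give the bound $C\eps\log^3n$.

\emph{The regime of Proposition \ref{prop:source}.}
Apply Lemma \ref{lem:sleep} with equal weights to the at most $n^C$ pairs $(I,g)$, where $I$ is a dyadic cube of level at most $\ell_{\max}$ and $g\in\mathcal V$. The resulting estimator is computable in polynomial time. Let $\eps=n^{-\varrho}$, and let $g^0$ satisfy \eqref{eq:size} with $a=\sqrt\eps$, so that $|g^0|\le Cn\eps$. The set $U_t$ splits into at most $\nu_t+|g^0|$ dyadic cubes, on each of which $g^0$ agrees with an element of $\mathcal V$. Summing Lemma \ref{lem:sleep} over these cubes gives \eqref{eq:Ut}, with the last term multiplied by $\log n$. The rest of Appendix \ref{ap:b} is unchanged. \qed

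\medskip\noindent{\bf Proof of Theorem \ref{thm:free}.}
Appendix \ref{ap:b} uses the source density only to bound $\omega(\mathcal D_{\ell_*})$. Under \eqref{eq:point} we have $\omega(\mathcal D_{\ell_*})\le L2^{-\ell_*b}$ for every $\rho_S$. So Proposition \ref{prop:source} remains valid. For Theorem \ref{thm:upper}, where $\eta<\varrho<1$, it suffices to construct balanced partitions with $D_j$ cells and $\omega(\Pa_j)\le CD_j^{-\eta}$.

Let $\Psi\colon[0,1]\to X$ be a surjective curve with $|\Psi(t)-\Psi(t')|\le C|t-t'|^{1/d}$ \cite{Mil}. The map $x\mapsto\min\Psi^{-1}(x)$ is Borel and injective, so the image of $\rho_S$ under it has no atoms. Apply this map to the $N$ unlabeled source points. For $D=D_j$, cut $[0,1]$ at the order statistics of ranks $\lfloor iN/D\rfloor$, $1\le i<D$. Let $\Pa_j$ consist of the preimages of the $D$ intervals.

The source mass of a cell is distributed as the $r$-th order statistic of $N$ uniform variables, for some $r$ with $|r-N/D|\le2$. By Chernoff's bound it lies in $[1/(2D),2/D]$, except with probability at most $2\exp(-cN/D)$. We have $D_j\le Cn^{\varrho/\eta}$ and $J\le C\log n$. So for large $C'$ these bounds hold for all cells of all partitions with probability at least $1-1/n$.

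On this event the partitions are balanced. If $l_1,\dots,l_D$ are the lengths of the intervals, then \eqref{eq:point} and concavity give
\[
\omega(\Pa_j)\le\frac CD\sum_{i=1}^Dl_i^{\eta}\le CD^{-\eta}.
\]
The proof of Theorem \ref{thm:upper} now applies conditionally on the unlabeled source sample. The complementary event adds at most $4/n$ to the risk. \qed

\begin{thebibliography}{99}

\bibitem{ACK} P. Amortila, T. Cao, A. Krishnamurthy, Mitigating covariate shift in misspecified regression with applications to reinforcement learning, arXiv:2401.12216, 2024.

\bibitem{BU} S. Ben-David, R. Urner, On the hardness of domain adaptation and the utility of unlabeled target samples, \emph{Algorithmic Learning Theory}, 2012, 139--153.

\bibitem{BS} M. Sh. Birman, M. Z. Solomyak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, \emph{Math. USSR-Sb.} 2 (1967), 295--317.

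\bibitem{Don} D. L. Donoho, CART and best-ortho-basis: a connection, \emph{Ann. Statist.} 25 (1997), 1870--1911.

\bibitem{DR} D. Dubhashi, D. Ranjan, Balls and bins: a study in negative dependence, \emph{Random Structures Algorithms} 13 (1998), 99--124.

\bibitem{FSSW} Y. Freund, R. E. Schapire, Y. Singer, M. K. Warmuth, Using and combining predictors that specialize, \emph{Proc. STOC}, 1997, 334--343.

\bibitem{Giz} E. R. Gizewski et al., On a regularization of unsupervised domain adaptation in RKHS, \emph{Appl. Comput. Harmon. Anal.} 57 (2022), 201--227.

\bibitem{Gog} D. Gogolashvili, M. Zecchin, M. Kanagawa, M. Kountouris, M. Filippone, When is importance weighting correction needed for covariate shift adaptation?, arXiv:2303.04020, 2023.

\bibitem{IKP} S. M. Iacus, G. King, G. Porro, Causal inference without balance checking: coarsened exact matching, \emph{Political Analysis} 20 (2012), 1--24.

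\bibitem{KBRW} E. H. Kennedy, S. Balakrishnan, J. M. Robins, L. Wasserman, Minimax rates for heterogeneous causal effect estimation, \emph{Ann. Statist.} 52 (2024), 793--816.

\bibitem{Kim} M. P. Kim, C. Kern, S. Goldwasser, F. Kreuter, O. Reingold, Universal adaptability: target-independent inference that competes with propensity scoring, \emph{Proc. Natl. Acad. Sci. USA} 119 (2022).

\bibitem{LFSG} R.-R. Liu, J. Fan, L. Shi, Z.-C. Guo, Unbounded density ratio estimation and its application to covariate shift adaptation, arXiv:2603.29725, 2026.

\bibitem{LG} R.-R. Liu, Z.-C. Guo, Spectral algorithms in misspecified regression: convergence under covariate shift, arXiv:2509.05106, 2025.

\bibitem{MPW} C. Ma, R. Pathak, M. J. Wainwright, Optimally tackling covariate shift in RKHS-based nonparametric regression, \emph{Ann. Statist.} 51 (2023), 738--761.

\bibitem{Mil} S. C. Milne, Peano curves and smoothness of functions, \emph{Adv. Math.} 35 (1980), 129--157.

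\bibitem{MSS} H. Myleiko, S. Solodky, V. Semenov, Convergence analysis of Nystr\"om subsampling in covariate shift adaptation for misspecified case, arXiv:2606.22259, 2026.

\bibitem{Rob} J. Robins, L. Li, E. Tchetgen, A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, \emph{IMS Collections} 2 (2008), 335--421.

\bibitem{Shi} H. Shimodaira, Improving predictive inference under covariate shift by weighting the log-likelihood function, \emph{J. Statist. Plann. Inference} 90 (2000), 227--244.

\bibitem{TH} C. Tosh, D. Hsu, Simple and near-optimal algorithms for hidden stratification and multi-group learning, \emph{Proc. ICML}, 2022.

\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.

\end{thebibliography}

\end{document}
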